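\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,endnotes}
\let\footnote=\endnote
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}

\title{Merton's Strategies under Policy Randomization:\\ A Short Proof via Marginal Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Dai, Dong, Jia, and Zhou that, in an incomplete factor market, the mean of an optimal Gaussian policy is Merton's optimal strategy. We give a short proof, based on the fact that the marginal value of the candidate wealth is a deflator for every randomized wealth process. One application of H\"older's inequality and one tangent line of the utility function then yield optimality and uniqueness, with no estimate on competing policies. The printed statement of the theorem needs a correction, as we show by a counterexample. We prove it under conditions that the original proof uses without stating them, and show that none of those we retain can be omitted. When relative risk aversion exceeds one, our only condition is also necessary, so the proof covers every market in which the conclusion is true.

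\medskip
\noindent\emph{Key words:} Merton's problem; incomplete market; randomized policy; verification; deflator
\end{abstract}

\section{Introduction}

The portfolio problem of \citet{merton1969} is usually solved in two stages. One first finds a smooth solution of the Hamilton-Jacobi-Bellman (HJB) equation, and then \emph{verifies} that the resulting policy is optimal. With power utility, reducing the HJB equation is a matter of algebra. Verification is more delicate, because the candidate value function is unbounded and a competing investor may take arbitrarily large risks.

\citet{dai2023} bring this problem into continuous-time reinforcement learning (RL). Their investor draws portfolios from a Gaussian distribution with a prescribed variance and chooses only its mean. Their main result (Theorem 1 there) identifies the best mean and shows that it also solves the problem without randomization. This is what entitles them to train a randomized policy and execute a deterministic one. Their proof expands the candidate value function along an arbitrary admissible policy, stops at a sequence of exit times, splits the expectation in two, and removes the remainder by a tail estimate for that policy's wealth.

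This paper gives a shorter argument, in which the value function is followed along the candidate policy only. Let $W^*$ be the candidate wealth and $D$ its marginal value. The randomization noise is the same for all policies, and as a result $DW$ is a positive local martingale for \emph{every} wealth process $W$. Since $D_T=U'(W_T^*)$, concavity of the utility $U$ gives
\[
\E[U(W_T)]-\E[U(W^*_T)]\le \E[D_TW_T]-\E[D_TW^*_T].
\]
The right side is nonpositive once the single process $DW^*$ is a true martingale, and H\"older's inequality shows that it is.

One qualification must be made at the outset. \emph{Read literally, Theorem 1 of \citet{dai2023} is false}, so what we prove is a corrected statement. The printed hypothesis is an integrability condition at deterministic times. The original proof applies it at stopping times, and also takes for granted a tail bound on wealth and the admissibility of the candidate. We keep the stopping-time condition. We need the tail bound only in a weaker form, only for the candidate, and only when risk aversion is below one. Admissibility plays no role in our comparison of utilities; it only decides whether the candidate belongs to the prescribed policy class. Three examples show that each of these points requires attention.

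\subsection*{Related Literature}

The randomized dynamics originate in \citet{wang2020}. Among recent studies, \citet{li2026a} obtain a mean-variance counterpart of the theorem, while \citet{dai2026}, \citet{nguyen2026}, and \citet{li2026b} treat utility problems with entropy terms. In the last three, respectively, admissibility of the candidate is assumed, verification proceeds by localization, and a martingale condition is built into admissibility. We know of no other proof of the theorem considered here, nor of an earlier correction to it.

The devices we use are not new. Verification by a deflator and a tangent line is the elementary half of convex duality \citep{karatzas1991}, and \citet{guasoni2012} pair portfolios with deflators in factor models with power utility. The closest work is \citet[Section 5]{nutz2012}, who verifies solutions of the Bellman equation in general semimartingale markets without randomization, both directly and through a deflator, by martingale and class (D) criteria. The factorization to which we apply H\"older's inequality for high risk aversion reflects the relation between the primal and dual opportunity processes in \citet{nutz2010}. We claim no new result for the nonrandomized problem. Our contribution is to show that this route passes through randomization and reduces the whole theorem to a few lines of It\^o calculus, without opportunity processes or any existence theorem. Another elementary approach, due to \citet{davis1990} and \citet{herdegen2021} in the Black-Scholes market, perturbs the competitor's wealth and passes to a limit. No perturbed problem is needed here.

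Two of our examples rest on the inverse Bessel process, which is uniformly integrable without being of class (D) \citep{johnson1963}. The link between such processes and nonuniqueness for Cauchy problems is well known; see \citet{bayraktar2010}. \citet{korn2004} give earlier warnings about unverified solutions of portfolio problems.

Section \ref{sec:setup} sets up the two control problems, and Section \ref{sec:theory} states the theorem and compares its hypotheses with the original ones. Section \ref{sec:examples} describes the examples and Section \ref{sec:concl} concludes. The appendix contains the proofs.

\section{Problem Formulation}\label{sec:setup}

We follow the model of \citet{dai2023}. Subscripts $w$ and $x$ denote partial derivatives, and $\mathcal N(a,b^2)$ is the normal law, a point mass if $b=0$. Stopping times $\tau$ take values in $[0,T]$. A process $Y$ is of \emph{class (D)} if the family $\{Y_\tau\}_\tau$ is uniformly integrable. Besides It\^o's formula, the main proof uses two textbook facts: a positive local martingale is a supermartingale, and a local martingale of class (D) is a martingale.

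\subsection{Market Environment and Preferences}

A bond pays a constant rate $r$. The stock price $S$ and a factor $X$ satisfy
\begin{equation}\label{eq:market}
\frac{\dd S_t}{S_t}=\mu(t,X_t)\,\dd t+\sigma(t,X_t)\,\dd B_t,\qquad
\dd X_t=m(t,X_t)\,\dd t+\nu(t,X_t)\,\dd Z_t,
\end{equation}
where $Z=\rho B+\sqrt{1-\rho^2}\,\tilde B$, the Brownian motions $B,\tilde B$ are independent, and $|\rho|<1$. The coefficients are continuous on $[0,T]\times\mathbb R$, $\sigma$ does not vanish, and \eqref{eq:market} has a unique weak solution. Relative risk aversion is $\gamma>0$, $\gamma\ne1$. We write
\[
p=1-\gamma,\qquad U(w)=\frac{w^p-1}{p},\qquad \theta=\frac{\mu-r}{\sigma}.
\]
We start at time $0$ with wealth $w_0>0$ and factor value $x_0$. Any other initial time and state is treated identically, with the hypotheses imposed from that starting point.

\subsection{Gaussian Policies and the Auxiliary Problem}

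Fix a temperature $\lambda\ge0$ and put $\kappa=\sqrt{\lambda/\gamma}$. A \emph{control} is a progressively measurable process $a$ with $\int_0^Ta_t^2\,\dd t<\infty$ a.s. When the fraction of wealth in the stock is drawn from $\mathcal N(a_t,\lambda/(\gamma\sigma^2))$, the exploratory wealth equation reads
\begin{equation}\label{eq:wealth}
\frac{\dd W^a_t}{W^a_t}=(r+\theta\sigma a_t)\,\dd t+\sigma a_t\,\dd B_t+\kappa\,\dd\bar B_t,\qquad W^a_0=w_0.
\end{equation}
Here $\bar B$ is a Brownian motion independent of the market, and coefficients are evaluated at $(t,X_t)$. Set $J^{(\lambda)}(a)=\E[U(W_T^a)]$. Merton's problem is the maximization of $J^{(0)}$ over controls.

\begin{definition}\label{def:adm}
A feedback policy $\mathcal N(u(t,w,x),\lambda/(\gamma\sigma^2(t,x)))$ with measurable $u$ is \emph{admissible} if \eqref{eq:wealth} with $a_t=u(t,W_t^a,X_t)$ has a unique weak solution and $\E[\sup_{t\le T}|U(W_t^a)|]<\infty$. The set of these policies is $\bPi^{(\lambda)}$.
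\end{definition}

The auxiliary problem is the maximization of $J^{(\lambda)}$ over $\bPi^{(\lambda)}$. Its HJB equation is
\begin{equation}\label{eq:hjb}
\sup_{u\in\mathbb R}\mathcal L^uV=0,\qquad V(T,w,x)=U(w),
\end{equation}
where
\[
\mathcal L^uV=\frac{\partial V}{\partial t}+(r+\theta\sigma u)wV_w+\frac12(\sigma^2u^2+\kappa^2)w^2V_{ww}+mV_x+\frac12\nu^2V_{xx}+\rho\nu\sigma u\,wV_{wx}.
\]

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Solution to the Auxiliary and Original Problems}

Let $\varphi$ be a classical solution\footnote{It is enough that $\varphi$ be $C^{1,2}$ for $t<T$ and continuous up to $T$, since $u^*(t,X_t)$ is then still a control. Indeed, with $z=\nu\varphi_x$ and $k=1+p\rho^2/\gamma>0$, It\^o's formula gives $\dd\varphi(t,X_t)=z\,\dd Z_t-[kz^2/2+O(1+|z|)]\,\dd t$ along each path. On the event $\int_0^Tz^2\,\dd t=\infty$ the quadratic term would dominate and force $\varphi(t,X_t)\to-\infty$, contradicting continuity at $T$.} of
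\begin{equation}\label{eq:pde}
\frac{\partial\varphi}{\partial t}+pr+m\varphi_x+\frac12\nu^2(\varphi_{xx}+\varphi_x^2)+\frac{p}{2\gamma}(\theta+\rho\nu\varphi_x)^2=0,\qquad\varphi(T,x)=0.
\end{equation}
The candidate value function and policy are
\begin{equation}\label{eq:candidate}
\begin{gathered}
V^{(\lambda)}(t,w,x)=\frac{w^p\exp\{\varphi(t,x)-\lambda p(T-t)/2\}-1}{p},\\
\bpi^{(\lambda)*}=\mathcal N\Big(u^*,\frac{\lambda}{\gamma\sigma^2}\Big),\qquad
u^*(t,x)=\frac{\mu-r}{\gamma\sigma^2}+\frac{\rho\nu}{\gamma\sigma}\varphi_x .
\end{gathered}
\end{equation}
We also write $u^*$ for the control $u^*(t,X_t)$. It does not depend on wealth, so \eqref{eq:wealth} is a linear equation under this control and has a unique solution $W^*$.

\begin{theorem}\label{thm:main}
The function $V^{(\lambda)}$ is a classical solution of \eqref{eq:hjb}. Suppose that, for some $\epsilon>0$,
\begin{equation}\label{eq:R}
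\sup_\tau\E\big[e^{(1+\epsilon)\varphi(\tau,X_\tau)}\big]<\infty,\tag{R}
\end{equation}
and, in the case $\gamma<1$ only, that
\begin{equation}\label{eq:W}
\E\Big[\sup_{t\le T}(W_t^*)^{p(1+1/\epsilon)}\Big]<\infty.\tag{W}
\end{equation}
Then every control $a$ satisfies
\begin{equation}\label{eq:opt}
J^{(\lambda)}(a)\le J^{(\lambda)}(u^*)=V^{(\lambda)}(0,w_0,x_0),
\end{equation}
with equality only if $a=u^*$, $\dd t\otimes\dd\p$-a.e. In particular, $\bpi^{(\lambda)*}$ is the optimal policy of the auxiliary problem whenever it is admissible, which \eqref{eq:W} guarantees for $\gamma<1$. Moreover, \eqref{eq:opt} also holds with $\lambda$ replaced by $0$, and $u^*$ is the unique optimal control of Merton's problem.
\end{theorem}

The competitor in \eqref{eq:opt} need be neither admissible nor of feedback form. Condition \eqref{eq:R} holds, for instance, when $\varphi$ is bounded above, and \eqref{eq:W} holds when $\theta$ and $\nu\varphi_x$ are bounded.

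\subsection{Comparison with the Original Hypotheses}

The only regularity condition printed in Theorem 1 of \citet{dai2023} is
\begin{equation}\label{eq:R0}
\{e^{(1+\epsilon)\varphi(t,X_t)}\}_{t\in[0,T]}\ \text{ is uniformly integrable for some }\epsilon>0.\tag{R$_0$}
\end{equation}
Their proof relies on three further assertions. Let $\tau_n$ be the first time at which $|X|$ or $W^p$ reaches $n$, capped at $T$.

First, the expectation in \eqref{eq:R} is taken to be bounded along $(\tau_n)$. Our proof also needs \eqref{eq:R} only along one localizing sequence, and the times $\tau_n$ of the candidate would serve. Second, for every admissible policy, the probability of reaching level $n$ is taken to be at most $Cn^{-L}$. Their remainder estimate needs $L>1+1/\epsilon$, and this bound for the candidate alone implies \eqref{eq:W}. Third, $\bpi^{(\lambda)*}$ is taken to be admissible. Our argument therefore yields all of their conclusions wherever theirs applies.

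For $\gamma>1$ more is true: no valid case of the original theorem is left out.

\begin{corollary}\label{cor:sharp}
Let $\gamma>1$. If $V^{(\lambda)}$ is the optimal value function, over $\bPi^{(\lambda)}$ or over all controls, then $\varphi$ is bounded above and \eqref{eq:R} holds. Conversely, if $\varphi$ is bounded above, then \eqref{eq:opt} holds from every initial time and state.
\end{corollary}

For either sign of $p$, conditions \eqref{eq:R} and \eqref{eq:W} are used only to show that $V^{(\lambda)}(t,W^*_t,X_t)$ is a martingale. The proof shows that this martingale property is equivalent to \eqref{eq:opt}.

\section{Three Markets Where the Printed Statement Fails}\label{sec:examples}

The next result addresses the three assertions above in turn. Condition \eqref{eq:R} implies \eqref{eq:R0} with a smaller $\epsilon$, so each of these markets satisfies the printed hypothesis.

\begin{proposition}\label{prop:ex}
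Let $0<|\rho|<1$. In each of the following cases there are a market as in Section \ref{sec:setup} and a classical solution $\varphi$ of \eqref{eq:pde} with the stated properties for every $\lambda\ge0$.
\begin{enumerate}
\item[(i)] For any $\gamma\ne1$: \eqref{eq:R0} and \eqref{eq:W} hold and $\bpi^{(\lambda)*}$ is admissible, but another admissible policy is strictly better.
\item[(ii)] For any $\gamma<1$: \eqref{eq:R} holds and $\bpi^{(\lambda)*}$ is admissible, but another admissible policy is strictly better.
\item[(iii)] For any $\gamma>1$: \eqref{eq:R} holds, but $\bpi^{(\lambda)*}$ is not admissible.
\end{enumerate}
\end{proposition}

In the first market the formula for $u^*$ advises holding no stock although the risk premium is nonzero. In the second it advises trading a stock that has no risk premium. In both, $\varphi$ is a spurious solution of \eqref{eq:pde}. The third failure is milder: $u^*$ is the best of all controls, by Theorem \ref{thm:main}, but Definition \ref{def:adm} excludes it. The proof of Theorem \ref{thm:main} does not depend on these examples.

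\section{Conclusions}\label{sec:concl}

The Gaussian variance chosen by \citet{dai2023} adds the same noise to every wealth process. One deflator then serves all policies, and verification comes down to the martingale property of one process, a property that does not depend on the temperature. With the hypotheses corrected, their conclusion stands: the mean of the optimal randomized policy is Merton's strategy. For $\gamma>1$ the right solution of \eqref{eq:pde} is recognized simply by being bounded above. An equally simple necessary and sufficient test for $\gamma<1$ would be useful.

\theendnotes

\appendix
\section{Proof of Statements}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\psi=\varphi-\lambda p(T-t)/2$, and recall that $\gamma\sigma u^*=\theta+\rho\nu\varphi_x$ and $\gamma\kappa^2=\lambda$.

\paragraph{The HJB equation.}
When $V^{(\lambda)}=(w^pe^\psi-1)/p$ is substituted into $\mathcal L^u$, the two terms containing $\lambda$ cancel. By \eqref{eq:pde},
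\begin{align*}
\frac{\mathcal L^uV^{(\lambda)}}{w^pe^\psi}
&=\frac1p\Big[\frac{\partial\varphi}{\partial t}+pr+m\varphi_x+\frac12\nu^2(\varphi_{xx}+\varphi_x^2)\Big]+\gamma\sigma^2u^*u-\frac\gamma2\sigma^2u^2
=-\frac\gamma2\sigma^2(u-u^*)^2.
\end{align*}
Since $\psi(T,\cdot)=0$, this proves \eqref{eq:hjb}.

\paragraph{The deflator.}
Define
\[
M_t=(W_t^*)^pe^{\psi(t,X_t)},\qquad D_t=M_t/W_t^*=(W_t^*)^{-\gamma}e^{\psi(t,X_t)}.
\]
Because $\mathcal L^{u^*}V^{(\lambda)}=0$, the process $M_t=1+pV^{(\lambda)}(t,W_t^*,X_t)$ has no drift. It\^o's formula, applied to $M$ and then to the quotient $M/W^*$, gives
\begin{align}
\dd M_t/M_t&=(\sigma u^*-\theta)\,\dd B_t+\sqrt{1-\rho^2}\,\nu\varphi_x\,\dd\tilde B_t+p\kappa\,\dd\bar B_t,\notag\\
\dd D_t/D_t&=(\lambda-r)\,\dd t-\theta\,\dd B_t+\sqrt{1-\rho^2}\,\nu\varphi_x\,\dd\tilde B_t-\gamma\kappa\,\dd\bar B_t.\label{eq:D}
\end{align}
For any control $a$, by \eqref{eq:wealth} and \eqref{eq:D}, the relative drift of $DW^a$ is
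\[
(\lambda-r)+(r+\theta\sigma a)-\theta\sigma a-\gamma\kappa^2=0.
\]
Thus $DW^a$ is a positive local martingale, and by \eqref{eq:D} so is $e^{(r-\lambda)t}D_t$. Consequently,
\begin{equation}\label{eq:budget}
\E[D_TW_T^a]\le M_0,\qquad \sup_\tau\E[D_\tau]<\infty.
\end{equation}

\paragraph{H\"older's inequality.}
We have $M=F^\alpha G^{1-\alpha}$ with $0<\alpha<1$, where
\[
(F,\,G,\,\alpha)=
\begin{cases}
\big(D,\ e^{\psi},\ 1-1/\gamma\big),&\gamma>1,\\[2pt]
\big(e^{(1+\epsilon)\psi},\ (W^*)^{p(1+1/\epsilon)},\ 1/(1+\epsilon)\big),&\gamma<1.
\end{cases}
\]
In both cases $\sup_\tau\E[F_\tau]<\infty$ and $G$ is of class (D). This follows from \eqref{eq:budget} and \eqref{eq:R} in the first case, and from \eqref{eq:R} and \eqref{eq:W} in the second. For every event $A$,
\[
\E[M_\tau\mathbf 1_A]\le\E[F_\tau]^\alpha\,\E[G_\tau\mathbf 1_A]^{1-\alpha},
\]
so the local martingale $M$ is of class (D). Hence $\E[M_T]=M_0$, which is the equality in \eqref{eq:opt}.

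\paragraph{The tangent line.}
Since $U$ is concave and $U'(W_T^*)=D_T$,
\[
U(W_T^a)\le U(W_T^*)+D_TW_T^a-M_T.
\]
The right side is integrable. Taking expectations and using \eqref{eq:budget} with $\E[M_T]=M_0$ proves \eqref{eq:opt}. If equality holds, strict concavity gives $W_T^a=W_T^*$. The supermartingale $DW^a-M$ then vanishes at $0$ and at $T$, hence identically. So $W^a=W^*$, and $a=u^*$ a.e.\ by \eqref{eq:wealth}.

Finally, $W^*_T$ is its value at $\lambda=0$ times the independent factor $e^{\kappa\bar B_T-\kappa^2T/2}$, whose $p$th moment is $e^{-\lambda pT/2}$. The ratio $\E[M_T]/M_0$ is therefore determined by the law of $(S,X)$ and does not depend on $\lambda$. It equals one for $\lambda=0$ too, and on whichever probability space carries a competing weak solution. The tangent line argument applies in each case; for $\lambda=0$ it solves Merton's problem. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}

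The policy with mean zero is admissible, and its value at $(t,w,x)$ is $(w^pe^{p(r-\lambda/2)(T-t)}-1)/p$. If this is at most $V^{(\lambda)}(t,w,x)$, then $p<0$ gives $\varphi(t,x)\le pr(T-t)$. An upper bound on $\varphi$ implies \eqref{eq:R} from every starting point, so the converse follows from Theorem \ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

In all three markets $r=0$ and $\sigma=1$. Put $k=1+p\rho^2/\gamma$, so that $k>1$ if $\gamma<1$ and $0<k<1$ if $\gamma>1$. Wherever $\mu\nu=0$, equation \eqref{eq:pde} becomes
\begin{equation}\label{eq:pdek}
\frac{\partial\varphi}{\partial t}+m\varphi_x+\frac12\nu^2(\varphi_{xx}+k\varphi_x^2)+\frac{p}{2\gamma}\mu^2=0.
\end{equation}
Solving \eqref{eq:wealth} gives
\begin{equation}\label{eq:power}
(W_T^a)^p=w_0^p\,e^{-\lambda pT/2}\,\mathcal E^a_T\,e^{pI(a)},\qquad I(a)=\int_0^T\Big(\mu a_t-\frac\gamma2a_t^2\Big)\dd t,
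\end{equation}
where $\mathcal E^a$ is the stochastic exponential of $p\int a\,\dd B+p\kappa\bar B$.

For (i) and (ii), take $m=e^{-2x}/2$ and $\nu=e^{-x}$. Then $Y=e^X$ solves $\dd Y_t=\dd t/Y_t+\dd Z_t$. It is a three-dimensional Bessel process, so the equation for $X$ has a unique, nonexploding solution. With $\Phi$ the standard normal distribution function, let
\[
h(t,x)=1+2e^{-x}\,\Phi\big(-e^x/\sqrt{T-t}\big)\quad(t<T),\qquad h(T,x)=1.
\]
This function is smooth on $[0,T]\times\mathbb R$, satisfies $1\le h\le1+e^{-x}$, and has $h_x<0$ for $t<T$. In the variable $y=e^x$, the generator of $Y$ is $f\mapsto(yf)_{yy}/(2y)$, and $y(h-1)$ solves the backward heat equation. Therefore
\begin{equation}\label{eq:harm}
\frac{\partial h}{\partial t}+mh_x+\frac12\nu^2h_{xx}=0.
\end{equation}

\paragraph{(i)}
Take $\varphi=\log h$ and $\mu=-\rho\nu\varphi_x$. The last square in \eqref{eq:pde} vanishes, so \eqref{eq:pde} reduces to \eqref{eq:harm} and $u^*=0$. Thus $W^*$ is a geometric Brownian motion (constant if $\lambda=0$), which gives \eqref{eq:W} and admissibility.

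The variable $Y_t$ is distributed as the norm of a Gaussian vector in $\mathbb R^3$ with covariance $t$ times the identity and mean of length $e^{x_0}$. On the ball of radius $e^{x_0}/2$ about the origin, these Gaussian densities are bounded uniformly in $t$, and $|\xi|^{-2}$ is integrable. Hence $\sup_t\E[Y_t^{-2}]<\infty$. It follows that $h(t,X_t)$ is bounded in $L^2$, and \eqref{eq:R0} holds with $\epsilon=1/2$.

Now let $u=\gamma^{-1}\mu\,\mathbf 1_{\{|x-x_0|\le1\}}$. Both $u$ and $\mu u$ are bounded, so the policy with mean $u$ is admissible and $\E[\mathcal E_T^u]=1$. Since $\mu(0,x_0)\ne0$, we have $I(u)=\frac\gamma2\int_0^Tu^2\,\dd t>0$ a.s. By \eqref{eq:power}, $J^{(\lambda)}(u)>J^{(\lambda)}(0)=J^{(\lambda)}(u^*)$ for either sign of $p$.

\paragraph{(ii)}
Take $\mu=0$ and $\varphi=k^{-1}\log h$. Then \eqref{eq:pdek} follows from \eqref{eq:harm}. The process $e^{k\varphi(t,X_t)}=h(t,X_t)$ is a positive local martingale, so \eqref{eq:R} holds with $\epsilon=k-1>0$. The wealth $W^*$ is also a positive local martingale, whence $\p(\sup_tW_t^*\ge n)\le w_0/n$. As $0<p<1$, this gives admissibility. However, $u^*(0,x_0)\ne0$, so $I(u^*)<0$ a.s. Since $\E[\mathcal E_T^{u^*}]\le1$, equation \eqref{eq:power} yields $J^{(\lambda)}(u^*)<J^{(\lambda)}(0)$.

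\paragraph{(iii)}
Take $T=2$, $c=1/(1-k)$, and
\[
m=0,\qquad \nu(t)=\sqrt3\,(1-t)^+,\qquad \mu(t,x)=\sqrt{6\gamma c/|p|}\;(t-1)^+x.
\]
Then $\mu\nu=0$ everywhere, and substitution shows that \eqref{eq:pdek} has the $C^{1,2}$ solution
\[
\varphi(t,x)=-b(t)x^2-\int_t^2\nu^2(s)b(s)\,\dd s,\qquad
b(t)=\begin{cases}\big(c^{-1}+2k(1-t)^3\big)^{-1},&t\le1,\\ c\,\big(1-(t-1)^3\big),&t\ge1.\end{cases}
\]
It vanishes at $t=2$ and is nonpositive, so \eqref{eq:R} holds.

On $[0,1]$, with $z=\nu\varphi_x$, we have $u^*=\rho z/\gamma$ and $\dd\varphi(t,X_t)=z\,\dd Z_t-\frac k2z^2\,\dd t$. Write $B=\rho Z+\sqrt{1-\rho^2}\,Z^\perp$, where $Z^\perp$ is a Brownian motion independent of $Z$, and note that $X$ is determined by $Z$. For $\lambda=0$, integrating out $Z^\perp$ and using $\gamma k=1-p(1-\rho^2)$ gives
\[
\E\big[(W_1^*/w_0)^p\mid Z\big]
=\exp\Big\{\frac{p\rho^2}{\gamma}\Big(\int_0^1z\,\dd Z_t-\frac k2\int_0^1z^2\,\dd t\Big)\Big\}
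=e^{(k-1)[\varphi(1,X_1)-\varphi(0,x_0)]}.
\]
The last expression is a positive constant times $e^{X_1^2}$, and $X_1\sim\mathcal N(x_0,1)$. Hence $\E[(W_1^*)^p]=\infty$. A positive $\lambda$ only multiplies $W_1^*$ by an independent positive factor, so $\bpi^{(\lambda)*}$ is inadmissible for every $\lambda\ge0$. \qed

\end{document}
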